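\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Constructing Sparse Navigable Graphs by Weight Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many practical methods for nearest neighbor search walk greedily on a graph built over the dataset, and this graph should be both sparse and \emph{navigable}. Conway et al.\ proved that, for $n$ points in general position under any distance function, $\tilde O(n^2)$ time suffices to build a navigable graph in which every out-degree is within an $O(\log n)$ factor of optimal.

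We give a short, self-contained proof of their theorem. Earlier proofs search for each node's optimal degree, thin out its set cover instance with random edges, and then imitate the greedy algorithm on samples. We replace these steps with one loop that has no parameters: draw an uncovered target, draw a neighbor that covers it according to a set of weights, and double the weight of every point that covers it. A symmetry argument and Markov's inequality show that no weight is doubled more than $O(\log n)$ times. This bounds both the degrees and the cost of choosing neighbors. The algorithm uses only arrays and runs in $O(n^2\log n)$ time, a logarithmic factor less than the best previous bound.
\end{abstract}

\section{Introduction}
In nearest neighbor search, we preprocess a point set $P=\{p_1,\ldots,p_n\}$ so that a point close to a given query can be found quickly. Closeness is measured by a distance function $d$.\footnote{As in \cite{Conway}, a \emph{distance function} is symmetric, with $d(p_i,p_i)=0$ and $d(p_i,p_j)>0$ for $i\ne j$. The triangle inequality is not assumed.} Widely used systems such as HNSW \cite{HNSW} and DiskANN \cite{DiskANN} store a directed graph on $P$, and answer a query by following edges that lead closer to it. The graph needs enough edges that such a walk does not get stuck, but every edge costs space and query time.

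\subsection{Navigable Graphs}
The usual way to formalize ``enough edges'' is to ask that the walk can always make progress when the query is itself a data point.

\begin{definition}[Navigable Graph]
A directed graph on $P$ is \emph{navigable} if, for all $i\neq k$, the node $p_i$ has an out-neighbor $p_j$ with $d(p_j,p_k)<d(p_i,p_k)$.
\end{definition}

Let $\OPT_i$ be the smallest out-degree of $p_i$ in any navigable graph. The definition constrains each out-neighborhood separately, so a sparsest navigable graph attains $\OPT_i$ at every node.

\subsection{Fast Graph Construction}
Diwan et al.\ \cite{Diwan} gave worst-case bounds on the number of edges that navigability requires. Approximating the optimum for a given input was first studied by Conway et al.\ \cite{Conway} and, independently, by Khanna, Padaki, and Waingarten \cite{KPW}. Both papers express the problem as $n$ set cover instances, so that the greedy algorithm gives an $O(\log n)$-approximation in $O(n^3)$ time. Both also show that an $o(\log n)$-approximation is NP-hard.

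The main theorem of \cite{Conway} lowers the running time to $\tilde O(n^2)$, and its proof gives $O(n^2\log^3 n)$. The algorithm simulates greedy set cover by letting sampled elements vote. It adds random edges to make voting cheap, adds cliques to make updates cheap, and sizes both by an exponential search for $\OPT_i$.

The simplest proof that we know of is the recent one of Chen and Zhang \cite{ChenZhang}, which gives $O(n^2\log^2 n)$ time. Their theorem is stated for metrics, allows tied distances, and extends to $\alpha$-navigability, where each step must shrink the distance by a factor $\alpha\geq 1$. They also search over degree estimates $D$. For each estimate they build two sets of pivots, one uniformly at random and one by the center selection of Thorup and Zwick \cite{TZ}. They then repeatedly run greedy on a sample of the uncovered elements and validate its output. The analysis uses Hoeffding's inequality and a union bound over all collections of at most $D$ sets.

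In both proofs, much of the work goes into making the greedy algorithm affordable. This suggests a question:
\begin{center}
\emph{Is there a rule for choosing neighbors that is cheap for the same reason that it is near-optimal?}
\end{center}

\subsection{Our Results}
We give such a rule and use it to prove Theorem~1 of \cite{Conway}, with a slightly better running time.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given any distance function $d$ and any set $P$ of $n\geq 2$ points in general position,\footnote{That is, $d(p_i,p_k)\neq d(p_j,p_k)$ whenever $i\neq j$. This is the hypothesis of \cite[Theorem 1]{Conway}.} always returns a navigable graph. For every constant $c>0$, with probability at least $1-n^{-c}$, it runs in $O(n^2\log n)$ time\footnote{Each distance is evaluated once. If an evaluation takes time $T$, the bound is $O(n^2\log n+n^2T)$.} and every node $p_i$ has out-degree at most $3(c+5)\log_2 n\cdot\OPT_i$.
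\end{theorem}

The proof is in Sections~\ref{sec:prelims} and~\ref{sec:algo}. It needs no estimate of $\OPT_i$, no random pre-processing, no analysis of greedy set cover, and no tail bound beyond Markov's inequality. We do not reprove the extensions in \cite{ChenZhang} to ties and to $\alpha>1$.

\paragraph{Related Techniques.}
The set cover formulation is due to \cite{Conway,KPW}, and we access it through sorted distance lists as in \cite{Diwan,Conway}. The ring edges of Section~\ref{sec:ring} are an incremental version of the cliques in \cite{Conway}.

Doubling the weights in a violated constraint, and charging each doubling to a member of an optimal solution, is the reweighting method of Clarkson \cite{Clarkson} and of Br\"onnimann and Goodrich \cite{BG}. Coupling two random choices so that a potential does not grow in expectation goes back to Grigoriadis and Khachiyan \cite{GK}. Koufogiannakis and Young \cite{KY} developed that idea for covering linear programs, and Agarwal and Pan \cite{AP} use a similar scheme for hitting sets. Conway et al.\ already observe that a modification of \cite{KY} yields an $\tilde O(n^{2.5})$ time construction.

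The algorithm closest to ours is \textsc{LearnOrCover}, introduced by Gupta, Kehne, and Levin \cite{GKL} for online set cover in random order. When an uncovered element arrives, it samples from a weighted distribution over all sets, raises the weights of the sets containing the element, and buys a further set if the element is still uncovered. We sample only among the sets containing the element. We are not aware of an earlier analysis of this rule by the symmetry argument of Lemma~\ref{lem:potential}.

\section{Technical Overview}

\subsection{Navigability as Set Cover}
We identify $p_i$ with its index $i\in[n]=\{1,\ldots,n\}$. For a \emph{source} $i$ and a \emph{target} $k\neq i$, define the ball
\[
B_{i,k}=\{j\in[n] : d(p_j,p_k)<d(p_i,p_k)\}.
\]
It contains $k$ and does not contain $i$. We say that its points \emph{cover} $k$ for the source $i$. A graph is navigable exactly when the out-neighborhood of each source $i$ meets all of the balls $B_{i,k}$. Thus $\OPT_i$ is the size of a smallest set that meets them all.

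\subsection{Algorithmic Techniques}
We handle each source in rounds. A round reads the ball of one uncovered target, adds at most three edges, and scans the list of uncovered targets to update it. We must therefore bound the number of rounds, the total size of the balls read, and the total length of the scans.

\medskip\noindent\textbf{Weight Doubling.}
All points start with weight $1$, and reading a ball doubles the weights in it. Suppose that no weight is doubled more than $L$ times. Every ball contains a point of the optimal solution, so there are at most $L\cdot\OPT_i$ rounds. Every point that is read is doubled, so the balls read have total size at most $Ln$. We obtain $L=O(\log n)$ by drawing the target uniformly and drawing a neighbor from its ball in proportion to weight. The total weight of the uncovered targets' balls then does not increase in expectation.

\medskip\noindent\textbf{Ring Edges.}
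To shorten the scans, in round $r$ we also join $i$ to $i-r$ and $i+r$, modulo $n$. If two nodes point to each other, any given target is covered for whichever of them is farther from it. The sources that have yet to cover a target therefore become more widely spaced around the ring as the rounds go on.

\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Notation and Model.}
Arithmetic on indices is modulo $n$, with values in $[n]$. For weights $w$ on $[n]$ and a set $S\subseteq[n]$, let $w(S)=\sum_{x\in S}w(x)$. We charge constant time for comparing two distances, for arithmetic on $O(\log n)$-bit integers, and for drawing a uniform integer from a range of polynomial size.

\subsection{Sorted Lists and Access to Balls}
We store all pairwise distances and, for each $k$, sort the points by distance from $p_k$. This takes $O(n^2\log n)$ time. Afterwards, one comparison decides whether $j\in B_{i,k}$. The ball $B_{i,k}$ is the part of list $k$ that precedes $i$, so it can be enumerated in $O(|B_{i,k}|)$ time.

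\subsection{The Power of Ring Edges}\label{sec:ring}

\begin{claim}\label{clm:ring}
Let $1\le r\le n$. There are at most $n^2/r$ pairs $(i,k)$, with $i\neq k$, such that $B_{i,k}$ contains none of the points $i\pm s$ for $1\le s<r$.
\end{claim}
\begin{proof}
Fix $k$, and let $(i,k)$ and $(i',k)$ be two different such pairs. By general position, we may assume that $p_{i'}$ is strictly closer to $p_k$ than $p_i$ is. Then $i'\in B_{i,k}$, so $i'\neq i\pm s$ for all $1\le s<r$. Hence the arcs $\{i,\ldots,i+r-1\}$ and $\{i',\ldots,i'+r-1\}$ are disjoint. At most $n/r$ disjoint arcs of $r$ points fit in the ring. Summing over $k$ gives the claim.
\end{proof}

\section{An $O(n^2\log n)$ Time Algorithm}\label{sec:algo}

\subsection{Doubling Cover Subroutine}
After sorting, we run Algorithm~\ref{alg:cover} once for each source. The runs do not interact.

\begin{algorithm}[ht]
\caption{DoublingCover($i$)}\label{alg:cover}
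\begin{algorithmic}[1]
\Require A source $i$, with the distances and sorted lists of Section~\ref{sec:prelims}.
\Ensure An out-neighborhood $N_i$ that covers every target.
\State $N_i\gets\varnothing$, \ $U\gets[n]\setminus\{i\}$, \ $w(x)\gets 1$ for all $x\in[n]$.
\For{rounds $r=1,2,\ldots$, as long as $U\neq\varnothing$,}
  \State Draw $k\in U$ uniformly at random.\label{line:target}
  \State Draw $j\in B_{i,k}$ with probability $w(j)/w(B_{i,k})$.\label{line:neighbor}
  \State Double $w(x)$ for every $x\in B_{i,k}$.\label{line:double}
  \State Add $j$, $i-r$, and $i+r$ to $N_i$.\label{line:add}
  \State Remove from $U$ every target covered by a point just added.\label{line:scan}
\EndFor
\State \Return $N_i$
\end{algorithmic}
\end{algorithm}

Fix a source $i$. We track the potential
\[
\Phi=\sum_{k\in U}w(B_{i,k}).
\]
Let $\Phi_r$ be its value at the start of round $r$, with $\Phi_r=0$ if the run has already ended.

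\begin{lemma}\label{lem:potential}
For every $r\geq1$, we have $\E[\Phi_r]\le n^2$.
\end{lemma}
\begin{proof}
Since $\Phi_1\le n^2$, it suffices to show that a round does not increase $\Phi$ in expectation. Condition on the state at the start of round $r$, where $U\neq\varnothing$. For $k,\ell\in U$, let
\[
b_k=w(B_{i,k})>0\qquad\text{and}\qquad b_{k\ell}=b_{\ell k}=w(B_{i,k}\cap B_{i,\ell}).
\]
Suppose that Line~\ref{line:target} draws $k$, and consider any $\ell\in U$, possibly $k$ itself. The point $j$ covers $\ell$ with probability $b_{k\ell}/b_k$, and in that case $\ell$ contributes nothing to $\Phi_{r+1}$. Otherwise $\ell$ contributes at most the new weight of its ball, which is $b_\ell+b_{k\ell}$. Its expected contribution is therefore at most
\[
\left(1-\frac{b_{k\ell}}{b_k}\right)(b_\ell+b_{k\ell})
\;\le\; b_\ell+b_{k\ell}\left(1-\frac{b_\ell}{b_k}\right).
\]
We sum over $\ell$, average over $k$, and pair the term $(k,\ell)$ with the term $(\ell,k)$:
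\[
\E[\Phi_{r+1}]-\Phi_r
\;\le\;\frac1{|U|}\sum_{k,\ell\in U}b_{k\ell}\left(1-\frac{b_\ell}{b_k}\right)
\;=\;\frac1{2|U|}\sum_{k,\ell\in U}b_{k\ell}\left(2-\frac{b_\ell}{b_k}-\frac{b_k}{b_\ell}\right)
\;\le\;0.
\]
The last step uses $x+1/x\geq2$ for $x>0$.
\end{proof}

From now on, fix $c>0$ and let $L=(c+5)\log_2 n$. These quantities appear only in the analysis.

\begin{corollary}\label{cor:doublings}
Let $\mathcal{G}$ be the event that, in each of the $n$ runs, no weight is doubled more than $L$ times. Then $\Pr[\mathcal G]\geq1-n^{-c}$.
\end{corollary}
\begin{proof}
Each round removes its own target $k$ from $U$, so a run has fewer than $n$ rounds. By Lemma~\ref{lem:potential} and Markov's inequality, $\Pr[\Phi_r>n^{c+4}]\le n^{-c-2}$ for each source and each $r$. By a union bound, with probability at least $1-n^{-c}$ we have $\Phi_r\le n^{c+4}$ in all rounds of all runs.

Assume this holds, and suppose that round $r$ doubles $w(x)$ for the $m$th time. At the start of that round, $x$ has weight $2^{m-1}$ and lies in the ball of a target in $U$. Thus $2^{m-1}\le\Phi_r\le n^{c+4}$, which gives $m\le L$.
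\end{proof}

\subsection{Correctness and Approximation Factor}

\begin{lemma}\label{lem:approx}
The out-neighborhoods $N_1,\ldots,N_n$ always form a navigable graph. If $\mathcal G$ occurs, then $|N_i|\le 3L\cdot\OPT_i$ for every $i$.
\end{lemma}
\begin{proof}
Every run ends with $U=\varnothing$, and a target leaves $U$ only when $N_i$ covers it. So the graph is navigable. It has no self-loops, because $r<n$ and $i\notin B_{i,k}$.

Let $N_i^*$ be a set of $\OPT_i$ points that meets every ball $B_{i,k}$. Each round doubles the weight of at least one point of $N_i^*$. If $\mathcal G$ occurs, there are therefore at most $L\cdot\OPT_i$ rounds, and each adds at most three points to $N_i$.
\end{proof}

\subsection{Running Time}

\begin{lemma}\label{lem:time}
If $\mathcal G$ occurs, the whole construction takes $O(n^2\log n)$ time.
\end{lemma}
\begin{proof}
Sorting and initialization take $O(n^2\log n)$ time. All weights are integers no larger than $2^L$, so they and their sums have $O(\log n)$ bits. We split the cost of the rounds in two.

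\smallskip\noindent\textit{Cost of reading balls (Lines~\ref{line:neighbor} and~\ref{line:double}).}
One pass over the ball computes $w(B_{i,k})$. We then draw a uniform integer between $1$ and $w(B_{i,k})$, and a second pass finds the first point $j$ at which the running total of the weights reaches that integer. A third pass doubles the weights. The cost is $O(1)$ per doubling. A run performs at most $nL$ doublings, so the cost over all runs is $O(n^2L)=O(n^2\log n)$.

\smallskip\noindent\textit{Cost of scanning targets (Lines~\ref{line:target}, \ref{line:add}, and~\ref{line:scan}).}
We keep $U$ in an array and rewrite it in each round, so these lines take $O(|U|)$ time. Let $U_{i,r}$ be the set $U$ at the start of round $r$ for source $i$, with $U_{i,r}=\varnothing$ if that run has ended. If $k\in U_{i,r}$, then the points $i\pm s$ for $1\le s<r$ have been added to $N_i$, and none of them lies in $B_{i,k}$. By Claim~\ref{clm:ring},
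\[
\sum_{r=1}^{n-1}\sum_{i=1}^n|U_{i,r}|\;\le\;\sum_{r=1}^{n-1}\frac{n^2}{r}\;=\;O(n^2\log n).\qedhere
\]
\end{proof}

\noindent Together, Corollary~\ref{cor:doublings} and Lemmas~\ref{lem:approx} and~\ref{lem:time} prove Theorem~\ref{thm:main}.

\section{Removing the Ring Edges}
This section is not needed for Theorem~\ref{thm:main}. Like the cliques of \cite{Conway} and the pivots of \cite{ChenZhang}, the ring edges are added only to save time. We show that weight doubling runs in nearly quadratic time even without them.

\begin{theorem}\label{thm:noring}
Let $P$ be in general position, and change Line~\ref{line:add} of Algorithm~\ref{alg:cover} to add only $j$. The resulting graph is always navigable. With probability at least $1-2n^{-c}$, the construction takes $O(n^2\log^2n)$ time and $|N_i|\le L\cdot\OPT_i$ for every $i$.
\end{theorem}
\begin{proof}
Section~\ref{sec:algo} relies on the ring edges only to bound the scans, and a round now adds one edge instead of three. So it remains to bound $\sum_{i,r}|U_{i,r}|$.

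Let $h_i=\sum_{k\neq i}1/|B_{i,k}|$. For fixed $k$, general position implies that the sizes $|B_{i,k}|$ for $i\neq k$ are $1,\ldots,n-1$ in some order. Hence $\sum_i h_i=O(n\log n)$.

Fix $i$. For $1\le r<n$, let $X_r\in[0,1]$ be the size of the ball read in round $r$ divided by $n$, with $X_r=0$ if the run has ended. Let $\mu_r$ be the expectation of $X_r$ given the earlier rounds. By the Cauchy--Schwarz inequality,
\[
|U_{i,r}|^2\le\Bigl(\sum_{k\in U_{i,r}}|B_{i,k}|\Bigr)\Bigl(\sum_{k\in U_{i,r}}\frac1{|B_{i,k}|}\Bigr)\le n\mu_r|U_{i,r}|\cdot h_i,
\]
so $|U_{i,r}|\le nh_i\mu_r$.

Since $2^{-x}\le1-x/2$ on $[0,1]$, the expectation of $2^{-X_r}$ given the earlier rounds is at most $1-\mu_r/2\le2^{-\mu_r/2}$. Conditioning on one round at a time gives $\E\bigl[2^{\sum_r(\mu_r/2-X_r)}\bigr]\le1$. By Markov's inequality and a union bound, with probability at least $1-n^{-c}$ every source satisfies
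\[
\sum_r\mu_r\le2\sum_rX_r+2(c+1)\log_2n.
\]
If $\mathcal G$ also occurs, each run performs at most $nL$ doublings, so $\sum_rX_r\le L$ and $\sum_r\mu_r\le4L$. We conclude that $\sum_{i,r}|U_{i,r}|\le4nL\sum_ih_i=O(n^2\log^2n)$.
\end{proof}

\end{document}
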